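# Belief-Threshold Status Update over Time-Correlated Fading Channel: A Sharp Bound on the Channel Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a sensor that sends periodically generated updates over a hidden two-state Markov channel and observes only ACK/NACK feedback. Yao, Bedewy and Shroff showed that a threshold on the channel belief minimizes age of information (AoI) plus energy cost when the channel memory $\mu=p_{11}-p_{01}$ is nonnegative and every transmission reveals the channel state. We weaken both assumptions and treat two cases. In case (i), the bad state is an outage. We prove that the threshold structure holds whenever $\mu\ge-1/2$, for any positive success probability in the good state and any nondecreasing age penalty satisfying a growth condition. The constant $-1/2$ is sharp. For every ON/OFF channel with $\mu<-1/2$, the optimality equation for linear AoI has no threshold minimizer at some frame length and energy price. For every such value of $\mu$, there is also an instance with a bounded penalty in which all stationary threshold policies are strictly suboptimal. In case (ii), packets can get through in both states. We prove the threshold structure for $\mu>0$ under an explicit sufficient condition on the channel alone.

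## I. Introduction

A battery-powered sensor must keep a remote destination up to date with few transmissions. Freshness is commonly measured by the *age of information* (AoI). When the fading is correlated in time, each transmission also tells the sensor something about future slots. Scheduling is then a partially observable Markov decision process (POMDP), and a structural description of its solution makes it much easier to compute and implement.

In [1], Yao, Bedewy and Shroff consider periodic updates over a Gilbert-Elliott channel [2], [3]. Their main theorem gives an optimal policy that, at each age, transmits when the belief in the good state reaches a threshold. In [4], a similar result is proved for remote estimation of an autoregressive process. In [5], it is proved for updates generated at will and used to build an index policy.

However, all three works assume a positively correlated *ON/OFF* channel, on which a packet gets through exactly when the state is good. Results that go beyond this channel concern other decision problems. In [6], belief thresholds are obtained for either sign of correlation, but the reward of a success is constant. In [7], hidden modes with general success probabilities are allowed, but the threshold result is for a single stopping decision with a constant stopping cost. In [8], threshold optimality is proved for two-site moving-target search, which ends at the first detection. In status updating, the value of a success changes from slot to slot and depends on the belief that the success leaves behind.

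Motivated by this, we ask for which channels the theorem of [1] remains true. All four transition probabilities are assumed positive, and the age penalty is nondecreasing and satisfies the growth condition (2). Our contributions are as follows.

- When the bad state is an outage, we prove that a threshold policy is optimal for all $\mu\ge-1/2$ (Theorem 1). The good state may lose packets, and the frame length and energy price are arbitrary. For unbounded penalties, a mixture of two threshold policies solves the energy-constrained problem, without the unichain assumption of [1] (Corollary 1).
- We prove that $-1/2$ cannot be lowered (Theorem 2). In the model of [1], the optimality equation therefore has a threshold minimizer for all frame lengths and prices *if and only if* $\mu\ge-1/2$.
- When the bad state can also deliver packets, we prove the threshold structure for positively correlated channels satisfying an explicit inequality (Theorem 3). This condition is only sufficient, but we show that some restriction is needed.

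The proofs use the piecewise linearity of POMDP value functions [9]. Our induction hypothesis can be viewed as a local form of the inequality in [1, Lemma 1(c)]. We propagate it using the classical fact that a positive matrix does not expand ratios of odds [10].

Sections II and III give the model and the formulation. Section IV treats the outage case, and Section V treats errors in both states.

## II. System Model

Time is slotted, and $K\ge1$ slots form a frame. At the start of each frame, a new update replaces the stored one.

### A. Channel Model

The channel is a Markov chain with a bad state $0$, a good state $1$, and transition probabilities $p_{ij}>0$. Its memory is $\mu=p_{11}-p_{01}$. Given the channel states, transmissions succeed independently, with probability $s_i$ in state $i$, where $0\le s_0<s_1\le1$. The ON/OFF channel of [1] has $s_0=0$ and $s_1=1$.

### B. Transmission Scheduler and Channel State Information

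In slot $t$, the scheduler transmits ($u_t=1$) or stays idle ($u_t=0$). It learns the outcome of each transmission and nothing else. The *belief* $\omega$ is the conditional probability that the current state is good. Define

$$
\mathcal T\omega=p_{01}+\mu\omega,\qquad s(\omega)=s_0+(s_1-s_0)\omega,
$$

$$
\mathcal A\omega=\frac{s_1\omega}{s(\omega)},\qquad \mathcal B\omega=\frac{(1-s_1)\omega}{1-s(\omega)},
$$

with $\mathcal A\equiv1$ if $s_0=0$ and $\mathcal B\equiv0$ if $s_1=1$. The next belief is $\mathcal T\omega$ after an idle slot, $\mathcal T\mathcal A\omega$ after an ACK, and $\mathcal T\mathcal B\omega$ after a NACK.

All of these lie in the closed interval $\mathcal I$ with endpoints $p_{01}$ and $p_{11}$. We take the initial belief in $\mathcal I$ as well. The stationary belief is $\xi=p_{01}/(1-\mu)$.

### C. Age of Information

The age $\Delta\ge1$ determines the slot index within the frame, namely $k(\Delta)=(\Delta\bmod K)+1$. It evolves as

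$$
\Delta_{t+1}=\begin{cases}k(\Delta_t)&\text{after a successful transmission},\\ \Delta_t+1&\text{otherwise}.\end{cases}\tag{1}
$$

If $\Delta<K$, the current update has already been delivered and the scheduler must stay idle.

Age $\Delta$ incurs a penalty $f(\Delta)\ge0$, where $f$ is nondecreasing. Let $r<1$ be the spectral radius of the matrix $\big((1-s_i)p_{ij}\big)_{i,j}$. We assume

$$
\sum_{n\ge1}f(n)r^n<\infty.\tag{2}
$$

Every penalty of polynomial growth qualifies, including the linear penalty $f(\Delta)=\Delta$ of [1].

## III. Constrained POMDP Formulation and Lagrangian Relaxation

The state is $(\Delta,\omega)$. Let $\bar A(\pi)$ and $\bar E(\pi)$ be the upper limits of the expected time averages of $f(\Delta_t)$ and $u_t$ under a policy $\pi$.

*Problem 1 (constrained):* Minimize $\bar A(\pi)$ subject to $\bar E(\pi)\le E_{\max}$, where $E_{\max}\in(0,1]$.

*Problem 2 (average cost):* Given a price $\lambda\ge0$, minimize the upper limit of the expected time average of $f(\Delta_t)+\lambda u_t$.

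*Problem 3 (discounted cost):* Given also $\beta\in(0,1)$, minimize $\mathbb E\sum_t\beta^{t-1}(f(\Delta_t)+\lambda u_t)$. Denote the optimal value by $V^\beta(\Delta,\omega)$, for $\omega\in[0,1]$.

For a function $W$ of the state and a fixed age $\Delta$, put

$$
\begin{aligned}
H(\omega)&=\beta W(\Delta+1,\mathcal T\omega),\qquad R(\omega)=\beta W(k(\Delta),\mathcal T\omega),\\
Q(\omega)&=\lambda+s(\omega)R(\mathcal A\omega)+(1-s(\omega))H(\mathcal B\omega).
\end{aligned}\tag{3}
$$

Thus $H$ is the cost-to-go of idling and $Q$ is that of transmitting. The *advantage of transmitting* is $D=H-Q$. The Bellman operator $\mathcal L_\beta$ maps $W$ to $f(\Delta)+\min\{H,Q\}$ for $\Delta\ge K$, and to $f(\Delta)+H$ for $\Delta<K$.

**Proposition 1.**

(a) *The iterates $V_0=0$, $V_{n+1}=\mathcal L_\beta V_n$ are concave and piecewise linear in $\omega$ and converge to $V^\beta<\infty$. Moreover, $V^\beta=\mathcal L_\beta V^\beta$, and any policy choosing minimizing actions solves Problem 3.*

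(b) *Let $m_\beta=\inf V^\beta$. Every sequence $\beta\to1$ has a subsequence along which $(1-\beta)m_\beta\to g$ and $V^\beta-m_\beta\to h$ pointwise, where*

$$
g+h=\mathcal L_1h,\qquad 0\le h(\Delta,\omega)\le C\Big(1+\sum_{n\ge0}r^nf(\Delta+n)\Big).\tag{4}
$$

*The constant $C$ is uniform for $\lambda$ in a bounded set. The optimal cost of Problem 2 is $g$, and any policy choosing minimizing actions in (4) attains it.*

*Proof.* See Appendix A. ∎

We write $D^\beta(\Delta,\omega)$ for the advantage when $W=V^\beta$. We write $D(\Delta,\omega)$ for the advantage when $W=h$ and $\beta=1$. Along the subsequence in (b), $D^\beta\to D$.

A stationary deterministic policy is of *threshold type* if, for each $\Delta\ge K$, it transmits at $\omega\in\mathcal I$ exactly when $\omega\ge\omega^\star(\Delta)$. The value $\omega^\star(\Delta)=\infty$ is allowed. Since $\Delta$ determines the slot index, this is the notion used in [1].

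## IV. Structure of the Optimal Policy When the Bad State Is an Outage

### A. Main Results

**Theorem 1.** *Let $s_0=0$ and $\mu\ge-1/2$. For every $s_1\in(0,1]$, $K\ge1$, $\lambda\ge0$ and nondecreasing $f\ge0$ satisfying (2), and for every $\Delta\ge K$, the functions*

$$
\omega\mapsto D^\beta(\Delta,\omega)/\omega\qquad\text{and}\qquad\omega\mapsto D(\Delta,\omega)/\omega
$$

*are nondecreasing on $\mathcal I$. Hence Problems 2 and 3 have optimal policies of threshold type.*

*Proof.* See Section IV-B. ∎

Theorem 1 of [1] is the case $\mu\ge0$, $s_1=1$, $f(\Delta)=\Delta$. Next, we return to the energy constraint.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $f$ is unbounded, and fix the initial state. Then Problem 1 is solved by choosing at random, once at the start, between two threshold-type policies. Both transmit at every belief in $\mathcal I$ when the age exceeds a finite bound.*

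*Proof.* See Section IV-C. ∎

The bound on the memory is the best possible.

**Theorem 2.** *Let $s_0=0$, $s_1=1$ and $\mu<-1/2$.*

(a) *Let $f(\Delta)=\Delta$, and take any $\omega\in\mathcal I$ in the nonempty interval $\big((2+\mu)\xi,\;p_{01}\big)$. For every sufficiently large $K$, there are $\lambda>0$ and $\Delta\ge K$ such that*

$$
D(\Delta,\omega)>0>D(\Delta,p_{01})
$$

*for every limit $h$ in Proposition 1. The same inequalities hold for $D^\beta$ when $\beta$ is close to 1.*

(b) *For each value $\mu\in(-1,-1/2)$, there are a channel with memory $\mu$, a bounded nondecreasing penalty and a price such that, with $K=2$, no threshold-type policy solves Problem 2.*

*Proof.* See Appendices B and C. ∎

In part (a), it is strictly better to transmit at $\omega$ and strictly better to wait at the *higher* belief $p_{01}$. This concerns the optimality equation, and it applies to every ON/OFF channel with $\mu<-1/2$ and linear AoI. Part (b) uses a different penalty and shows that the average cost itself can suffer.

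### B. Proof of Theorem 1

We first set up notation that also covers $s_0>0$. Let $W$ be piecewise linear on $[0,1]$. Using left derivatives, define its *intercept* by

$$
\varphi_W(\omega)=W(\omega)-\omega W'(\omega),\qquad\varphi_W(0)=W(0).
$$

Then $(W/\omega)'=-\varphi_W/\omega^2$.

Suppose that $W$ is concave. If its slope drops by $d$ at $z\in(0,1)$, we give this kink the *weight* $zd$. The total weight of the kinks in $(0,\omega)$ is $\varphi_W(\omega)-W(0)$, so $\varphi_W$ is nondecreasing. Substituting the linear pieces of $H$ and $R$ into (3) gives

$$
\varphi_Q(\omega)=\lambda+s_0\varphi_R(\mathcal A\omega)+(1-s_0)\varphi_H(\mathcal B\omega).\tag{5}
$$

Let $\bar\omega=1$ if $\mu\ge0$, and $\bar\omega=p_{01}$ if $\mu<0$. We say that $W$ has *load at most $M$* if

$$
\varphi_W(\omega)-\varphi_W(\mathcal B\omega)\le M\qquad\text{for all }\omega\in(0,\bar\omega].\tag{6}
$$

The map $\mathcal B$ multiplies the odds $O(\omega)=\omega/(1-\omega)$ by $\kappa=(1-s_1)/(1-s_0)$. Call a subset of $(0,1)$ *narrow* if $O(z)>\kappa\,O(z')$ for all its elements $z,z'$. The kinks in $[\mathcal B\omega,\omega)$ form a narrow set. Conversely, every finite narrow subset of $(0,\bar\omega)$ lies in such an interval with $\omega\le\bar\omega$. Thus (6) says that every narrow set of kinks in $(0,\bar\omega)$ has weight at most $M$.

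**Lemma 1.** *Let $W$ be concave and piecewise linear with load at most $M$, and let $H=\beta W\circ\mathcal T$. Then, for $0\le\omega\le\bar\omega$,*

$$
\varphi_H(\omega)-\varphi_H(\mathcal B\omega)\le\theta(\omega)M,\qquad\text{where }\ \theta(\omega)=\frac{|\mu|\,\omega}{\mathcal T\omega}.
$$

*Proof.* If $\mu=0$, then $H$ is constant. Otherwise, each kink $z$ of $H$ comes from a kink $\mathcal Tz$ of $W$, and its weight is $\beta\theta(z)$ times the weight of that kink. The function $\theta$ is increasing, and $\mathcal T$ maps $(0,\bar\omega)$ into itself. It remains to check that $\mathcal T$ preserves narrowness. We have

$$
O(\mathcal Tz)=\frac{p_{01}+p_{11}O(z)}{p_{00}+p_{10}O(z)}.
$$

Multiplying $O(z)$ by $q\ge1$ multiplies the numerator and the denominator by factors in $[1,q]$. Their ratio therefore changes by a factor in $[1/q,q]$. ∎

The assumption on the memory enters only here. If $\mu\ge0$, then $\theta(\bar\omega)=\mu/p_{11}<1$. If $\mu<0$, then $\theta(\bar\omega)=|\mu|/(1-|\mu|)$, which is at most 1 exactly when $\mu\ge-1/2$.

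Now let $s_0=0$ and $\mu\ge-1/2$. We show by induction that every $V_n(\Delta,\cdot)$ has load at most $\lambda$. This is clear for $n=0$. Assume it for $n$, and take $W=V_n$ in (3). By Lemma 1, $H$ has load at most $\lambda$, which settles the ages $\Delta<K$.

For $\Delta\ge K$, (5) gives

$$
\varphi_{H-Q}(\omega)=\varphi_H(\omega)-\varphi_H(\mathcal B\omega)-\lambda\le0 .
$$

Hence $(H-Q)/\omega$ is nondecreasing on $(0,\bar\omega]$. Also $H(0)-Q(0)=-\lambda\le0$. So there is $\omega^\star\in[0,\bar\omega]$ such that $\min\{H,Q\}$ equals $H$ on $[0,\omega^\star]$ and $Q$ on $(\omega^\star,\bar\omega]$. For $V_{n+1}(\Delta,\cdot)$, the left side of (6) takes one of three forms.

- If $\omega\le\omega^\star$, it is $\varphi_H(\omega)-\varphi_H(\mathcal B\omega)\le\lambda$.
- If $\mathcal B\omega>\omega^\star$, it is $\varphi_H(\mathcal B\omega)-\varphi_H(\mathcal B^2\omega)\le\lambda$, by (5).
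- If $\mathcal B\omega\le\omega^\star<\omega$, it is $\varphi_Q(\omega)-\varphi_H(\mathcal B\omega)=\lambda$, by (5).

This completes the induction.

Monotonicity of $(H-Q)/\omega$ survives the pointwise limits $n\to\infty$ and $\beta\to1$. The limiting advantages are continuous on $\mathcal I$, so the beliefs where they are nonnegative form a closed upper interval of $\mathcal I$, possibly empty. Transmitting on that interval is optimal by Proposition 1. ∎

### C. Proof of Corollary 1

Write $g(\lambda)$ for the optimal cost of Problem 2. The policy that transmits when $\Delta\ge j$ has a finite average penalty by (2), and its average energy tends to zero as $j\to\infty$. We can therefore fix $\Lambda$ with $g(\Lambda)<\Lambda E_{\max}$.

By concavity of $h$ and by (4), for $\lambda\le\Lambda$ and $\omega\in\mathcal I$,

$$
\begin{aligned}
D(\Delta,\omega)&\ge s_1\omega\big[h(\Delta+1,p_{11})-h(k(\Delta),p_{11})\big]-\lambda\\
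&\ge s_1\omega\big[f(\Delta+1)-C'\big]-\Lambda ,
\end{aligned}
$$

where $C'$ is a constant. So all the policies of Theorem 1 with $\lambda\le\Lambda$ transmit beyond one common age.

Every delivery leads to one of the $K$ states $(k,p_{11})$, so only finitely many states below that age are reachable. These policies therefore induce only finitely many different processes. In each process, $(1,p_{11})$ is reached and revisited with finite expected time and cost, so the time averages converge.

It follows that, on $[0,\Lambda]$, $g(\lambda)$ is the minimum of finitely many lines $\bar A(\pi)+\lambda\bar E(\pi)$. Let $\lambda^\star$ maximize $g(\lambda)-\lambda E_{\max}$ there. Since $g(0)\ge0$, we have $\lambda^\star<\Lambda$.

The right slope at $\lambda^\star$ gives a threshold-type policy that is optimal at $\lambda^\star$ and has $\bar E\le E_{\max}$. If $\lambda^\star=0$, use this policy. Otherwise, the left slope gives another one with $\bar E\ge E_{\max}$, and we mix the two so that $\bar E=E_{\max}$. In both cases $\bar A=g(\lambda^\star)-\lambda^\star E_{\max}$, which is a lower bound for every feasible policy. ∎

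## V. Scheduling with Errors in Both Channel States

When $s_0>0$, an ACK no longer identifies the channel state, and deliveries no longer reset the belief. For $\mu>0$, define

$$
\alpha=\frac{s_1p_{10}}{s_0p_{00}}-1,\qquad
L=\left\lfloor\frac{\ln\big(p_{11}p_{00}/(p_{01}p_{10})\big)}{\ln\big((1-s_0)/(1-s_1)\big)}\right\rfloor,
$$

with $L=0$ when $s_1=1$.

**Theorem 3.** *Let $s_0>0$ and $\mu>0$. Suppose that $\alpha>0$ and*

$$
Ls_0+\frac{2s_1-s_0}{(s_1-s_0)\,\alpha}\le\frac{p_{01}}{\mu}.\tag{7}
$$

*Then, for every $K\ge1$, $\lambda\ge0$ and nondecreasing $f\ge0$ satisfying (2), Problems 2 and 3 have optimal policies of threshold type.*

*Proof.* See Appendix D. ∎

For any positively correlated chain and any $s_1$, condition (7) holds for all small $s_0$. It also covers moderate error rates. Take $p_{11}=0.7$ and $p_{01}=0.3$, as in the experiments of [1], with $s_0=0.1$ and $s_1=0.9$. Then $L=0$, $\alpha=20/7$, and (7) reads $119/160\le3/4$.

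**Remark (some restriction is needed).** Let $\mu>0$, $s_1=1$ and $\alpha<0$. Take $K=1$, $f(\Delta)=\mathbf 1\{\Delta\ge3\}$ and any $\beta$. The function

$$
c(\omega)=s(\omega)\big(1-s(\mathcal T\mathcal A\omega)\big)=(1-s_0)s_0p_{00}(1+\alpha\omega)
$$

is decreasing. Choose $\lambda$ strictly between $\beta^2c(p_{11})$ and $\beta^2c(p_{01})$.

All ages from 3 on have the same value, and $V^\beta(3,\cdot)=V^\beta(2,\cdot)+1\ge V^\beta(1,\cdot)+1$. By concavity, $D^\beta(\Delta,\cdot)\ge\beta s_0-\lambda>0$ for $\Delta\ge2$. Consequently $V^\beta(2,y)-V^\beta(1,y)\ge\beta(1-s(y))$, and $D^\beta(1,\omega)\ge\beta^2c(\omega)-\lambda$. In particular, $D^\beta(1,p_{01})>0$.

If $D^\beta(1,\cdot)$ were nonnegative on $\mathcal I$, always transmitting would be optimal. The values would then be affine on $\mathcal I$, so the last bound would be an equality. This fails at $p_{11}$. Hence Problem 3 has no threshold-type policy that is optimal from every state.

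## VI. Conclusion

We determined how much negative correlation the belief-threshold structure of status updating tolerates when the bad state is an outage. It holds for all $\mu\ge-1/2$, even with a lossy good state and a general penalty, and it can fail for every smaller $\mu$. We also proved it for an explicit class of positively correlated channels with errors in both states. The exact boundary for $s_0>0$ remains open.

## Appendix A: Proof of Proposition 1

We use the vanishing-discount method [11]. Bounding relative values through concavity is a standard device for POMDPs (see [12]). Constants below do not depend on $\beta\ge1/2$ or on the state, and they are uniform for bounded $\lambda$.

The probability that $n$ consecutive transmissions fail is at most $Cr^n$. By (2), a policy that transmits whenever $\Delta\ge j$, for a fixed $j\ge K$, has $\sup_t\mathbb Ef(\Delta_t)<\infty$. Hence $V^\beta$ is finite and $(1-\beta)m_\beta\le C$.

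The costs are nonnegative, the action sets are finite, and each initial state leads to countably many states. In this setting, value iteration from zero converges to the optimal value, which solves the Bellman equation, and minimizing actions are optimal [11]. Induction in (3) shows that $V_n$ is a minimum of finitely many affine functions of $\omega$. It also shows that $V_n(\Delta,\cdot)\le V_n(\Delta+K,\cdot)$ for $\Delta\ge K$. This proves (a).

For (b), let $h^\beta=V^\beta-m_\beta\ge0$, and pick a state where $h^\beta\le1$. By the Bellman equation, a state with $h^\beta\le x$ has a successor with $h^\beta\le2(x+C)$. After at most $K$ such steps, we reach a state $(\Delta_0,y)$ with $\Delta_0\ge K$, $y\in\mathcal I$ and $h^\beta(\Delta_0,y)\le C_1$. By the monotonicity just noted, we may take $\Delta_0<2K$.

Let $\eta=\min p_{ij}$. A nonnegative concave function on $[0,1]$ is at least $\eta$ times its maximum at every point of $\mathcal I$. Thus $h^\beta(\Delta_0,\cdot)\le C_1/\eta$ on $[0,1]$.

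From an arbitrary state, transmit whenever allowed until a delivery occurs, idle until the age is $\Delta_0$, and then act optimally. The cost of this policy shows that $h^\beta$ obeys the bound in (4).

The functions $h^\beta(\Delta,\cdot)$ are concave and uniformly bounded on $[0,1]$, so they are uniformly Lipschitz on $\mathcal I$. A diagonal argument gives a subsequence along which they converge on $\mathcal I$ for every $\Delta$, and along which $(1-\beta)m_\beta$ converges. The right side of the Bellman equation uses only beliefs in $\mathcal I$. The convergence therefore extends to $[0,1]$, and the limit satisfies (4).

Since $h\ge0$, summing (4) along a minimizing policy shows that its average cost is at most $g$. By the Abelian inequality, every policy has average cost at least $\limsup_{\beta\to1}(1-\beta)V^\beta\ge g$. ∎

## Appendix B: Proof of Theorem 2(a)

Write $\nu=-\mu$ and $a=p_{01}$. Then $\mathcal I=[p_{11},a]$ and $a-\xi=\nu\xi<1/2$. Put

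$$
w=\frac1{1-\nu\xi}\in(1,2),\qquad\text{so that}\qquad w(a-\xi)=w-1.
$$

We use the price $awK^2$. The term $\Delta\bmod K$ of the penalty does not depend on the actions, so it does not affect the advantage. Dropping it and dividing all costs by $K^2$, we may assume

$$
f(\Delta)=\lfloor\Delta/K\rfloor/K,\qquad\lambda=aw .
$$

Below, $o(1)$ refers to $K\to\infty$. It is uniform over beliefs in $\mathcal I$ and over the limits $h$ in Proposition 1.

*Step 1: Schedules.* Until the next delivery, a deterministic policy is a fixed list of transmission times, which we call a schedule. Start at $(\Delta,y)$ with $\Delta\ge K$. Let the delivery occur $\tau$ slots later, on the $N$-th attempt, and consider

$$
\mathbb E\Big[\sum_{t=0}^{\tau}\big(f(\Delta+t)-g\big)+\lambda N+h\big(k(\Delta+\tau),p_{11}\big)\Big].\tag{8}
$$

If the schedule eventually transmits in every slot, then (8) is at least $h(\Delta,y)$. This follows by iterating (4), since $h$ grows at most linearly in $\Delta$ and $\tau$ has a geometric tail.

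For the schedule that chooses minimizing actions, iterate (4) and use $h\ge0$ and $f\to\infty$. This gives $\mathbb E\tau<\infty$ and shows that (8) is at most $h(\Delta,y)$. Both statements are unchanged if a constant is added to $h$.

*Step 2: The value of a delivery.* Let $\gamma=Kg\ge0$ and $v=h(K,\cdot)$. Let $v^+$ and $v^-$ be the maximum and minimum of $v$ on $\mathcal I$, and let $d=v^+-v^-$. We claim that

$$
\gamma\to w\qquad\text{and}\qquad d\to0.\tag{9}
$$

By concavity, $|v(y)-v(\xi)|\le Cd\,|y-\xi|$ on $\mathcal I$, where $C$ depends only on the channel.

Start at age $K$, and suppose that the delivery occurs in slot $j$ of the $n$-th frame. After we include the idle slots that complete this frame, (8) becomes

$$
\mathbb E\Big[\frac{n(n-1)}2-n\gamma+\lambda N+\frac{nj}K+v(\mathcal T^{K-j}p_{11})\Big].\tag{10}
$$

For an upper bound, idle for one frame and then transmit until delivery. The first attempt is made at belief $\xi+o(1)$ and all later ones at belief $a$. Hence $\lambda\mathbb EN=w(a+1-\xi)+o(1)=2w-1+o(1)$. Since $n\ge2$ and $N$ has a geometric tail,

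$$
v^+\le2(w-\gamma)+o(1)+\max_y\mathbb E\,v(\mathcal T^{K-j}p_{11}),
$$

where $y$ is the initial belief. The last term is at most $v^+$, so $\gamma\le w+o(1)$. Also $j\le K/2$ with probability $1-o(1)$, so

$$
v^+\le2(w-\gamma)+v(\xi)+o(1)(1+d).\tag{11}
$$

For a lower bound, take the minimizing schedule. Let $\omega_i\le a$ be the belief at attempt $i$. Exactly one attempt succeeds, so $\mathbb E\sum_{i\le N}\omega_i=1$ and

$$
\lambda\mathbb EN=w+w\,\mathbb E\sum_{i\le N}(a-\omega_i).
$$

Each attempt succeeds with probability at least $p_{11}$, so $\mathbb P(N>\sqrt K)=o(1)$. If $n\ge2$ and $N\le\sqrt K$, some attempt follows at least $\sqrt K-1$ consecutive idle slots, and its belief is $\xi+o(1)$. Therefore

$$
\lambda\mathbb EN\ge w+(w-1)\mathbb P(n\ge2)-o(1).
$$

Let $\psi(n)=n(n-1)/2-n\gamma+w+(w-1)\mathbf 1\{n\ge2\}$. Then $\psi(1)=w-\gamma$ and $\psi(2)=2(w-\gamma)$. For large $K$ we have $\gamma<2$, so $\psi$ increases from $n=2$ on. Thus $\psi(n)\ge w-\gamma-o(1)$ for all $n$.

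Bounding the last two terms of (10) separately for $j\le K/2$ and $j>K/2$, we obtain

$$
v^-\ge w-\gamma-o(1)+\min\big\{v(\xi)-o(1)d,\ v^-+\tfrac12\big\}.
$$

Since $w-\gamma\ge-o(1)$, the second entry cannot be the minimum for large $K$. Hence

$$
v^-\ge w-\gamma+v(\xi)-o(1)(1+d).\tag{12}
$$

Subtracting (12) from (11) gives $d\le w-\gamma+o(1)(1+d)$, so $d$ is bounded. Then (12) and $v^-\le v(\xi)$ give $w-\gamma\le o(1)$. This proves (9).

Now normalize $h$ so that $v(\xi)=\gamma$. Since $h(j,p_{11})=v(\mathcal T^{K-j}p_{11})-(K-j)g$, we get

$$
h(j,p_{11})=wj/K+o(1)\qquad\text{uniformly in }1\le j\le K.\tag{13}
$$

*Step 3: Large ages.* Fix $c>0$, and let $m=\lceil cK\rceil$. Let $U(y)$ be the minimum of $\mathbb E[c(\tau+1)+\lambda N]$ over schedules started at belief $y\in\mathcal I$.

After a failure, at least $1/a$ further attempts are needed on average. The remaining cost is thus at least $S=(c+\lambda)/a$, with equality if one transmits in every slot. So a first attempt after $i$ idle slots has optimal cost $S+ic+(a-\mathcal T^iy)S$. The largest value of $\mathcal T^iy$ occurs at $i=0$ or $i=1$. Hence

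$$
U(y)=S+\min\{(a-y)S,\ c+\nu yS\}.
$$

We have $h(mK,y)\to U(y)$. The lower bound follows from (8), since $f(mK+t)\ge c$, $g\to0$, and the terminal values (13) are at least $-o(1)$. The upper bound follows by inserting the schedule that attains $U(y)$ into (8) and using dominated convergence.

*Step 4: The last slot of a frame.* At $\Delta=mK-1$ we have $k(\Delta)=K$. By (13) and Step 3,

$$
D(\Delta,\omega)\to U(\mathcal T\omega)-\lambda-\omega w-(1-\omega)S .
$$

With $\omega=az$ and $c=x\lambda$, this limit equals $\lambda\Phi(x,z)$, where

$$
\Phi(x,z)=xz-1+\min\{\nu z(1+x),\ x+\nu(1-\nu z)(1+x)\}.
$$

Define $x_0>0$ by $1+x_0=3/\big((2-\nu)(1+\nu)\big)$. Then

$$
\Phi(x_0,z)=\min\Big\{\frac{1+\nu}{2-\nu}\,z-1,\ \frac{2\nu-1}{2-\nu}\,(1-z)\Big\}.
$$

Because $\nu>1/2$, this is zero at $z=1$ and positive for $(2-\nu)/(1+\nu)<z<1$. That range is exactly $(2+\mu)\xi<\omega<a$.

The function $\Phi$ is continuous and strictly increasing in $x$. For $x$ slightly below $x_0$, we therefore have $\Phi(x,z)>0>\Phi(x,1)$. This proves the claim for $D$ when $K$ is large.

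For such a $K$, suppose the claim for $D^\beta$ failed along a sequence $\beta\to1$. Proposition 1(b) would then give a limit violating the claim for $D$. ∎

## Appendix C: Proof of Theorem 2(b)

Let $\nu=-\mu$, $p_{11}=\varepsilon$, $a=p_{01}=\nu+\varepsilon$, and $b=\mathcal Tp_{11}=a-\nu\varepsilon$. We take $\varepsilon$ small, and all limits below are as $\varepsilon\to0$.

We construct numbers $c_\Delta=f(\Delta)-g$ and a bounded solution $h$ of $g+h=\mathcal L_1h$ on $\mathcal I$. In this appendix, $D$ is the advantage for that solution. With $K=2$, a delivery at an even age leads to $(1,p_{11})$, and one at an odd age leads to $(2,p_{11})$.

*Step 1: Ages $\Delta\ge5$.* Define

$$
2c=(1-\nu^2)(\xi-\mathcal Tb),\qquad
\lambda=a(1-\nu)-2c+\nu^2(1-\nu^2)\varepsilon+\varepsilon,
$$

$$
Y=c+\lambda+1-a,\qquad Z=2(c+\lambda)/a-1 .
$$

Then $2c\to\nu^3(1-\nu)$ and $\lambda\to\lambda_0=\nu(1-\nu)(1-\nu^2)$, both positive, and $Z+\nu\to\lambda_0/\nu$. Put

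$$
F_0(y)=\lambda+1-y,\qquad F_1(y)=\lambda+Y-yZ .
$$

For $\Delta\ge5$, set $c_\Delta=c$ and

$$
h(\Delta,y)=\min_{n\ge0}\big[(n+1)c+F_{(\Delta+n)\bmod2}(\mathcal T^ny)\big].
$$

This solves the optimality equation at these ages, with $Q=F_0$ at even ages and $Q=F_1$ at odd ages, provided that

$$
h(\text{even},a)=Y,\quad h(\text{odd},a)=1,\quad h(1,p_{11})=0,\quad h(2,p_{11})=Y-Z.\tag{14}
$$

Here "even" and "odd" refer to ages at least 5. We verify the first two identities now.

Let $G(y)=\min_i[2ic+F_0(\mathcal T^{2i}y)]$. Postponing an even-age attempt at belief $y$ by two slots changes its cost by $(1-\nu^2)(y-\mathcal Tb)$. For $y\ge\mathcal Ta$ and small $\varepsilon$, all the beliefs $\mathcal T^{2i}y$ with $i\ge1$ exceed $\mathcal Tb$. Hence

$$
G(y)=F_0(y)-(1-\nu^2)(\mathcal Tb-y)^+\qquad(y\ge\mathcal Ta).
$$

At an odd age, the advantage of transmitting now over making the first attempt at an even age is

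$$
J(\omega)=c+G(\mathcal T\omega)-F_1(\omega)=\omega(Z+\nu)-\lambda-\nu(1-\nu^2)(\omega-b)^+ .
$$

The choice of $\lambda$ gives $J(a)=\varepsilon$. For small $\varepsilon$ we also have $J<0$ on $[p_{11},\mathcal T^2a]$, since $\lambda/(Z+\nu)\to\nu$ while $\mathcal T^2a$ has a smaller limit.

If we idle from an even age with belief $y\ge\mathcal Ta$, every later odd-age belief is at most $\mathcal T^2a$. A first attempt at an odd age is then never best, so $h(\text{even},y)=c+G(y)$. It follows that

$$
h(\text{even},a)=c+F_0(a)=Y,\qquad h(\text{odd},a)=c+F_1(a)=1 .
$$

It also follows that $D(\text{odd},\cdot)=J$, and that $D(\text{even},y)=(1-\nu^2)(y-\mathcal Tb)$ for $y\in\{a,b\}$. The latter values stay bounded away from zero.

*Step 2: Ages $\Delta\le4$.* On $[b,a]$, the function $J$ is affine with intercept

$$
\nu(1-\nu^2)b-\lambda\to\nu(1-\nu^2)(2\nu-1)>0 .
$$

We can therefore choose $\delta$ with $0<J(a)/a<\delta<J(b)/b$, and then $\delta\to0$.

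Set $c_3=c_4=c-\delta$. Define $h$ at ages $4,3,2,1$ by the optimality equation, using the delivery values in (14). Then $h(4,\cdot)=h(6,\cdot)-\delta$, so $D(3,\omega)=J(\omega)-\delta\omega$. Thus

$$
D(3,b)>0>D(3,a),\qquad\text{although }b<a.\tag{15}
$$

Since $|h(3,\cdot)-h(5,\cdot)|\le2\delta$, we have $D(2,b)>0$ for small $\varepsilon$. Both $h(3,a)$ and $h(3,b)$ tend to 1, so $D(2,p_{11})\to-\lambda_0<0$.

The last two identities in (14) now hold if we set $c_2=Y-Z-h(3,b)$ and $c_1=-h(2,b)$. Using $h(2,b)=c_2+\lambda+(1-b)h(3,a)$, we find

$$
c_3-c_2\to\lambda_0(1/\nu-1)>0,\qquad
c_2-c_1\to(1-\nu)\big[2\nu^2(1-\nu)+3\nu-1\big]>0 .
$$

Hence $f(\Delta)=c_\Delta-c_1$ is bounded, nonnegative and nondecreasing, and the optimality equation holds with $g=-c_1$.

*Step 3: Threshold policies lose.* Define the *slack* of an action as the amount by which it exceeds the minimum in the optimality equation. Since $h$ is bounded, the average cost of a policy is $g$ plus its average expected slack. In particular, $g$ is the optimal cost.

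Call the states $(2,b)$, $(2,p_{11})$, $(3,a)$, $(3,b)$, and $(\Delta,a)$ for $\Delta\ge5$, *critical*. At these states, the wrong action has slack bounded away from zero.

Fix a threshold-type policy and any starting state. Idling for $n_0$ consecutive slots at ages at least 5 accumulates slack at least $n_0c-2\sup|h|$, which exceeds 1 for a suitable fixed $n_0$. So, with probability bounded below and within a bounded time, the policy either accumulates this slack or reaches a state $(\Delta,a)$ with $\Delta\ge5$.

From that state, unless it errs at a critical state, it transmits in consecutive slots. Deliveries at an even age and at an odd age then both have probability bounded below. Again barring an error, the former leads with probability $1-b$ along

$$
(1,p_{11})\to(2,b)\to(3,a),
$$

and the latter leads along $(2,p_{11})\to(3,b)$. By (15), the policy errs at one of these two final states.

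Its expected slack over every window of some fixed length is therefore bounded away from zero. Its average cost exceeds $g$. ∎

## Appendix D: Proof of Theorem 3

Here $\bar\omega=1$. Put

$$
\delta=s_1-s_0,\qquad\sigma=\frac{\mu}{p_{01}},\qquad\chi=\frac{1+s_1/\delta}{\alpha}.
$$

Then $\theta(\omega)=\sigma\omega/(1+\sigma\omega)$. Write $\bar\theta=\theta(1)$. Condition (7) reads $Ls_0+\chi\le1/\sigma$. It gives $\sigma\chi\le1$ and

$$
\bar\theta\big[(1-s_0)(1+\chi)+s_0(L+1)\big]\le\bar\theta(1+1/\sigma)=1 .
$$

So $M=\lambda/\big(1-s_0\bar\theta(L+1)\big)$ is well defined, and

$$
(1-s_0)\bar\theta(1+\chi)M\le\lambda.\tag{16}
$$

We prove by induction on $n$ that, for all $\Delta\ge1$:

1. $V_n(\Delta,\cdot)$ has load at most $M$;
2. $V_n(\Delta,\cdot)\le V_n(\Delta+K,\cdot)$.

Both hold for $n=0$. Assume them for $n$. Define $H$, $R$, $Q$ and $D=H-Q$ by (3) with $W=V_n$, for every $\Delta\ge1$, including $\Delta<K$.

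*Step 1: If $\omega\in(0,1]$ and $D(\omega)\le0$, then $\varphi_D(\omega)\le0$.* Let $w=\mathcal A\omega\ge\omega$ and $y=\mathcal Tw$. By (5), Lemma 1 and the monotonicity of $\varphi_H$,

$$
\varphi_D(\omega)\le(1-s_0)\theta(\omega)M+s_0\big(\varphi_H(w)-\varphi_R(w)\big)-\lambda.\tag{17}
$$

Let $W_1=\beta V_n(\Delta+1,\cdot)$ and $W_2=\beta V_n(k(\Delta),\cdot)$. Hypothesis 2 gives $W_1\ge W_2$. Let $\ell_1$ and $\ell_2$ be their left tangent lines at $y$, and let $\ell=\ell_1-\ell_2$. Then $\varphi_H(w)-\varphi_R(w)=\ell(p_{01})$. We bound this by bounding $\ell$ at $y$ and at 1.

Since $\omega=s(\omega)w+(1-s(\omega))\mathcal B\omega$, concavity of $H$ gives $D(\omega)\ge s(\omega)\big(H(w)-R(w)\big)-\lambda$. Hence

$$
\ell(y)\le\lambda/s(\omega).
$$

Next, $\ell_1(1)\ge W_1(1)\ge W_2(1)$, so $-\ell(1)\le\ell_2(1)-W_2(1)$. The right side is the sum, over the kinks $z\ge y$ of $W_2$, of their weights divided by $O(z)$. Split $[y,1)$ into the narrow sets on which $\kappa^{-j}\le O(z)/O(y)<\kappa^{-j-1}$, for $j\ge0$. If $\kappa=0$, a single set suffices. Hypothesis 1 gives

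$$
-\ell(1)\le\frac{M}{(1-\kappa)O(y)}=\frac{(1-s_0)M}{\delta\,O(y)} .
$$

Because $\ell$ is affine, $(1-y)\ell(p_{01})=p_{00}\ell(y)-(y-p_{01})\ell(1)$. We also have $s(\omega)(1-y)=s_0p_{00}(1+\alpha\omega)$ and $(y-p_{01})/y=\theta(w)$. Substituting into (17) yields

$$
\varphi_D(\omega)\le(1-s_0)M\Big[\theta(\omega)+\frac{s_0}{\delta}\theta(w)\Big]-\frac{\lambda\alpha\omega}{1+\alpha\omega}.\tag{18}
$$

A direct computation gives $s_0\theta(w)=s_1\sigma\omega/(1+\alpha'\omega)$, where $1+\alpha'=(1+\sigma)s_1/s_0$. Since $p_{10}\le p_{00}$, we have $1+\alpha'\ge(1+\sigma)(1+\alpha)$. Hence $1+\alpha'\omega\ge(1+\sigma\omega)(1+\alpha\omega)$ on $[0,1]$.

The bracket in (18) is therefore at most

$$
\frac{\alpha\omega}{1+\alpha\omega}\cdot\frac{\sigma(\omega+\chi)}{1+\sigma\omega}\le\frac{\alpha\omega}{1+\alpha\omega}\,\bar\theta(1+\chi),
$$

where the last step uses $\sigma\chi\le1$. Now (16) gives $\varphi_D(\omega)\le0$.

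*Step 2: Threshold form.* By Step 1, $D/\omega$ has a nonnegative left derivative wherever $D\le0$. Since $D$ is piecewise linear, it cannot return to zero after becoming positive. So there is $\omega^\star\in[0,1]$ with $D\le0$ on $(0,\omega^\star]$ and $D>0$ on $(\omega^\star,1]$. Moreover, $\min\{D,0\}/\omega$ is nondecreasing.

If $\Delta<K$, then $R=H$ and $D(1)=-\lambda\le0$, so $D\le0$ throughout. Thus $V_{n+1}=f+\min\{H,Q\}$ at every age. Replacing $\Delta$ by $\Delta+K$ leaves $R$ unchanged and does not decrease $f$ or $H$. This proves hypothesis 2 for $n+1$.

*Step 3: The load.* By Lemma 1, $H$ and $R$ have load at most $\bar\theta M\le M$. By (5) and $\mathcal A\mathcal B=\mathcal B\mathcal A$, so does $Q$. It remains to check (6) when $\omega^\star>0$ and $\mathcal B\omega\le\omega^\star<\omega$. In that case, its left side is

$$
\begin{aligned}
\varphi_Q(\omega)-\varphi_H(\mathcal B\omega)
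&=\lambda+s_0\big(\varphi_R(\mathcal A\omega)-\varphi_H(\mathcal B\omega)\big)\\
&\le\lambda+s_0\big(\varphi_R(1)-R(0)\big),
\end{aligned}
$$

because $\varphi_H(\mathcal B\omega)\ge H(0)\ge R(0)$.

The kinks of $R$ come from kinks of $W_2$ in $(p_{01},p_{11})$, with weights multiplied by at most $\bar\theta$. By the definition of $L$, this interval is a union of $L+1$ narrow sets. The last display is therefore at most $\lambda+s_0\bar\theta(L+1)M=M$. This completes the induction.

Finally, monotonicity of $\min\{D,0\}/\omega$ survives the limits $n\to\infty$ and $\beta\to1$. The beliefs in $\mathcal I$ with nonnegative advantage thus form a closed upper interval, and Proposition 1 finishes the proof. ∎
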